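\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Matching Regret Bounds for Time-Varying GP-UCB\\ with Constant Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider GP-UCB with a constant exploration parameter $\beta$ when the reward function is a Gaussian process drifting at rate $\epsilon$. For the squared exponential kernel, Mandl and Kekkonen proved expected average regret $\tO(\epsilon^{1/4})$ and suggested $\beta\propto\log(1/\epsilon)$. We determine how the regret depends on both parameters. For smooth stationary kernels and $\log(1/\epsilon)\lesssim\beta\le\epsilon^{-1/2}$, it equals $\epsilon^{1/4}/\sqrt\beta+\beta\sqrt\epsilon$ up to a factor $\mathcal O(\log^2(1/\epsilon))$. Logarithmic exploration is therefore suboptimal by a power of $\epsilon$. Up to logarithmic factors, the best constant is $\beta=\epsilon^{-1/6}$, and with it the unmodified algorithm has average regret $\epsilon^{1/3}$, which no policy can improve. We also improve the regret exponent for every normalized kernel with Lipschitz sample paths and information gain $\tO(N^q)$, $q<1$.
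\end{abstract}

\section{Introduction}

A learner who tunes a system through noisy trials must weigh the value of new information against the cost of trying inferior settings. Bayesian optimization handles this by placing a Gaussian process (GP) prior on the objective. The GP-UCB rule \citep{srinivas2012} queries the point that maximizes the posterior mean plus $\sqrt\beta$ posterior standard deviations, so a single parameter $\beta$ sets the balance.

If the objective drifts, exploration can never stop, and the quantity of interest is the regret per round. \citet{bogunovic2016} introduced a Markov model with drift rate $\epsilon$ and the corresponding algorithm, TV-GP-UCB. For the squared exponential kernel they obtained average regret $\tO(\epsilon^{1/6})$, and they proved a lower bound $\Omega(\epsilon)$ for all policies. The analysis of \citet{imamura2020} raises the exponent to $1/5$. \citet{mandl2026} showed that $\beta$ can be held constant in time and reached $1/4$. More generally, their exponent is $(1-q)/(4-q)$ when the static information gain is $\tO(N^q)$. Balancing their bound gives $\beta\propto\log(1/\epsilon)$, which they distinguish from the value that minimizes the actual regret.

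These analyses charge each round the full confidence width at the query point. Once the confidence bounds are valid, a larger $\beta$ then appears only as a cost. Moreover, drift keeps every posterior standard deviation above a floor of order $\epsilon^{1/4}$, so this accounting cannot give an exponent above $1/4$.

This paper shows that the floor is nearly free and that the regret is governed by the variance in excess of it. For smooth kernels, Theorem~\ref{thm:main} gives upper and lower bounds that agree up to logarithmic factors:
\[
\frac{\E[R_T]}{T}=\widetilde\Theta\Big(\frac{\epsilon^{1/4}}{\sqrt\beta}+\beta\sqrt\epsilon\Big),
\qquad \log(1/\epsilon)\lesssim\beta\le\epsilon^{-1/2}.
\]
The exponent $1/4$ is thus exact for logarithmic $\beta$, while $\beta=\epsilon^{-1/6}$ raises it to $1/3$. Without the smoothness assumption, Theorem~\ref{thm:general} improves $(1-q)/(4-q)$ to $(1-q)/\max\{3-2q,2\}$.

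Several ingredients have precedents. Splitting the information gain into time blocks is due to \citet{bogunovic2016}. In the static problem, \citet{scarlett2018} used quadratic growth around the maximizer, and \citet{iwazaki2025} used it to bound the information gain of the points that GP-UCB actually selects. We derive quadratic growth by perturbing the process with an independent copy, a device found in \citet[Lemma~2.3]{ding2015}. The view that short-lived information should be discounted underlies predictive sampling \citep{liu2022}, which changes the algorithm to do so. Cube-root rates also occur for strongly convex bandit optimization under a variation budget \citep{besbes2015}, which is a different model.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:bounds} states the regret bounds and outlines their proofs. Section~\ref{sec:rates} derives the rates and the regret-minimizing $\beta$, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendices.

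\section{Problem setting}
\label{sec:problem}

Let $\cS\subset\mathbb R^d$ be compact and convex, let $\epsilon\in(0,1]$, and put $\rho=\sqrt{1-\epsilon}$. Given independent $g_t\sim\mathcal{GP}(0,k)$, the reward functions are
\[
f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1}.
\]
In round $t$ the learner picks $x_t\in\cS$ from the history $\cH_{t-1}$, which includes any independent random seed. It observes $y_t=f_t(x_t)+z_t$, with independent noise $z_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write
\[
r_t=\max_{\cS}f_t-f_t(x_t),\qquad R_T=\sum_{t=1}^Tr_t,\qquad \bar r=\frac{\E[R_T]}T .
\]
Let $\mu_{t-1}(x)$ and $\sigma^2_{t-1}(x)$ be the mean and variance of $f_t(x)$ given $\cH_{t-1}$, and put $s_t=\sigma_{t-1}(x_t)$. Constant-$\beta$ TV-GP-UCB \citep[Algorithm~1]{mandl2026} selects
\begin{equation}
x_t\in\arg\max_{x\in\cS}\big(\mu_{t-1}(x)+\sqrt\beta\,\sigma_{t-1}(x)\big),
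\label{eq:ucb}
\end{equation}
with ties broken measurably. The static maximum information gain is
\[
\gamma_N=\max_{x_1,\dots,x_N\in\cS}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j}\big).
\]

The first assumption is in force throughout.

\begin{assumption}[Normalized kernel]
\label{ass:basic}
We have $k(x,x)=1$ on $\cS$, and $f_1$ has Lipschitz sample paths whose Lipschitz constant has finite mean.
\end{assumption}

The Lipschitz condition follows from the derivative tail bound of \citet{mandl2026}. They allow $k(x,x)\le1$, whereas we use a constant diagonal, which every stationary kernel has. The two-sided result needs a stronger assumption.

\begin{assumption}[Smooth stationary kernel]
\label{ass:smooth}
The set $\cS$ has nonempty interior, and $k(x,x')=\int e^{i\omega\cdot(x-x')}p(\omega)\,d\omega$ for an even probability density $p$. Moreover, $\int|\omega|^{2\alpha}p(\omega)\,d\omega<\infty$ for some $\alpha>\max\{2,1+d/2\}$.
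\end{assumption}

This covers the squared exponential kernel and Mat\'ern kernels with $\nu>\max\{2,1+d/2\}$. We set $\ell=\log(4/\epsilon)$. The constants $c,C>0$ may change from line to line and depend only on $(\cS,k,\sigma)$. In regret bounds, $\tO$ hides such constants and powers of $\ell$, but no dependence on $T$ or $\beta$.

\section{Matching Regret Bounds}
\label{sec:bounds}

\subsection{Expected regret as a function of the exploration parameter}

\begin{theorem}[Expected regret for smooth kernels]
\label{thm:main}
Suppose that Assumption~\ref{ass:smooth} holds, $T\ge1/\epsilon$, and the queries follow \eqref{eq:ucb}.
\begin{enumerate}[label=(\roman*)]
\item For every $\beta\ge(d+1)\ell$,
\[
\frac{\E[R_T]}T\le C\Big(\ell\,\frac{\epsilon^{1/4}}{\sqrt\beta}+\ell^2\min\{1,\beta\sqrt\epsilon\}\Big).
\]
\item There is $\epsilon_0=\epsilon_0(\cS,k,\sigma)>0$ such that, for $\epsilon\le\epsilon_0$ and every $\beta\ge0$,
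\[
\frac{\E[R_T]}T\ge c\Big(\frac{\epsilon^{1/4}}{\sqrt{1+\beta}}+\min\{1,\beta\sqrt\epsilon\}\Big).
\]
\end{enumerate}
\end{theorem}

Informally, the bonus moves the queries a distance $\delta\approx\sqrt\beta\,\epsilon^{1/4}$ from the maximizer of the posterior mean, which costs $\delta^2$. Queries with this spread track the gradient with mean squared error $\sqrt\epsilon/\delta$, and this error is the other term in the regret.

\begin{theorem}[Expected regret for general kernels]
\label{thm:general}
Suppose that Assumption~\ref{ass:basic} holds and $\gamma_N=\tO(N^q)$ with $q\in[0,1)$. For $T\ge1/\epsilon$ and $\beta\ge(d+1)\ell$, the rule \eqref{eq:ucb} satisfies
\[
\frac{\E[R_T]}T=
\begin{cases}
\tO\big(\epsilon^{1/4}/\sqrt\beta+(\beta\sqrt\epsilon)^{1-q}\big),&q\le1/2,\\[2pt]
\tO\big(\sqrt\beta\,\epsilon^{(1-q)/2}\big),&q>1/2.
\end{cases}
\]
\end{theorem}

Since $R_T\ge0$, Markov's inequality turns each upper bound into a bound on realized regret with probability $1-\omega$, at the cost of a factor $1/\omega$.

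\subsection{The variance floor and the excess variance}

Let $v\in(0,1]$ be the steady-state prediction variance when one point is queried forever:
\begin{equation}
v=\rho^2\frac{v\sigma^2}{v+\sigma^2}+\epsilon,
\qquad\text{equivalently}\qquad
v^2=\epsilon\big(\sigma^2(1-v)+v\big).
\label{eq:v}
\end{equation}
The second form gives $c\sqrt\epsilon\le v\le C\sqrt\epsilon$. Lemma~\ref{lem:floor} shows that the posterior covariance always dominates $vk$. Define the average excess variance
\[
\cV=\frac1T\sum_{t=1}^T\E[s_t^2-v]\in[0,1].
\]
The upper bounds follow from two inequalities between $\bar r$ and $\cV$.

\begin{proposition}[Excess variance controls regret]
\label{prop:regret}
For every $T\ge1$ and $\beta\ge(d+1)\ell$, the rule \eqref{eq:ucb} satisfies
\[
\bar r\le C\Big(\ell\,\frac{\epsilon^{1/4}}{\sqrt\beta}+\sqrt\epsilon\Big)+\sqrt\beta\,\min\Big\{\frac{\cV}{\sqrt v},\sqrt{\cV}\Big\}.
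\]
\end{proposition}

The proof, in Appendix~\ref{app:upper}, removes from $f_t$ an independent component with covariance $vk$. This component has size $\sqrt v$, but removing it lowers the expected maximum by only $\mathcal O(v)$. The $\sqrt{\cV}$ branch corresponds to the usual information-gain bound, and the branch linear in $\cV$ is what allows exponents above $1/4$.

\begin{proposition}[Regret controls excess variance]
\label{prop:excess}
For every policy and $T\ge1/\epsilon$,
\[
\cV\le C\Big((\epsilon\Gamma)^{2/3}+\sqrt{\epsilon\Gamma\bar r}+\sqrt\epsilon\,\Xi\Big)
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\Gamma=\ell\gamma_m$ and $\Xi=\sum_{i\ge0:\,2^im\le1/\epsilon}\gamma_{2^im}/\sqrt{2^im}$, for any integer $1\le m\le1/\epsilon$;
\item $\Gamma=\ell^2$ and $\Xi=0$, if Assumption~\ref{ass:smooth} holds.
\end{enumerate}
\end{proposition}

The reason is that a policy with small regret queries nearly the same point throughout a short block. Its information gain is then close to that of a single repeated query, with the same leading constant. Appendix~\ref{app:info} bounds the difference.

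The lower bound is proved in Appendix~\ref{app:lower}. It uses the Kalman recursion to limit how far the bonus can move the queries, and then shows that closely spaced queries leave the gradient uncertain.

\section{Drift-dependent rates and the choice of exploration}
\label{sec:rates}

\subsection{Regret rates}

In Theorem~\ref{thm:general}, take $\beta=(d+1)\ell\,\epsilon^{-(1-2q)_+/(6-4q)}$. Then
\[
\frac{\E[R_T]}T=\tO\Big(\epsilon^{\frac{1-q}{\max\{3-2q,\,2\}}}\Big),
\]
and this exponent exceeds $(1-q)/(4-q)$ for every $q\in[0,1)$.

\paragraph{Comparison with earlier rates.}
The table lists the exponent of $\epsilon$ in the average regret of \eqref{eq:ucb} with tuned $\beta$, so larger entries are better. For Mat\'ern kernels we take $\nu>2$ and use $q=d/(2\nu+d)$ \citep{vakili2021,iwazaki2025}.
\begin{center}
\begin{tabular}{lcc}
\hline
Kernel & \citet{mandl2026} & This paper\\
\hline
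Squared exponential & $1/4$ & $1/3$ (tight)\\
Mat\'ern, $\nu>1+d/2$ & $2\nu/(8\nu+3d)$ & $1/3$ (tight)\\
Mat\'ern, $d/2\le\nu\le1+d/2$ & $2\nu/(8\nu+3d)$ & $2\nu/(6\nu+d)$\\
Mat\'ern, $\nu<d/2$ & $2\nu/(8\nu+3d)$ & $\nu/(2\nu+d)$\\
\hline
\end{tabular}
\end{center}
Our rates require $T\ge1/\epsilon$, which is the order of one correlation time. The earlier rates already apply when $T\gtrsim\epsilon^{-2/(4-q)}$.

\subsection{Dependence of the regret-minimizing $\beta$ on $\epsilon$}

\begin{corollary}[Best constant exploration]
\label{cor:beta}
Suppose that Assumption~\ref{ass:smooth} holds, $\epsilon$ is sufficiently small, and $T\ge1/\epsilon$.
\begin{enumerate}[label=(\roman*)]
\item Every $\beta=\mathcal O(\ell)$ gives $\bar r=\Omega(\epsilon^{1/4}/\sqrt\ell)$.
\item The choice $\beta=\epsilon^{-1/6}\ell^{-2/3}$ gives $\bar r\le C\ell^{4/3}\epsilon^{1/3}$.
\item Every $\beta$ that performs at least as well as the choice in (ii) satisfies $c\,\ell^{-8/3}\epsilon^{-1/6}\le\beta\le C\ell^{4/3}\epsilon^{-1/6}$.
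\end{enumerate}
\end{corollary}

Parts (i) and (ii) are substitutions into Theorem~\ref{thm:main}. For (iii), compare each term of the lower bound with (ii). The argument of Appendix~\ref{app:lower} also gives $\bar r\ge c\,\epsilon^{1/3}$ for every policy, so retuning $\beta$ makes TV-GP-UCB optimal up to a factor $\mathcal O(\ell^{4/3})$.

There is no conflict with the simulations of \citet{mandl2026}. They use a fixed finite grid, to which our lower bound does not apply. The two scalings are also hard to separate at moderate drift: from $\epsilon=10^{-1}$ to $10^{-3}$, $\log(1/\epsilon)$ grows by a factor $3$ and $\epsilon^{-1/6}$ by about $2.2$.

\section{Conclusion}
\label{sec:conclusion}

Subtracting the variance floor from the analysis reveals a benefit of exploration beyond the validity of confidence bounds. For smooth kernels, this determines the regret of constant-$\beta$ TV-GP-UCB up to logarithmic factors and places the best $\beta$ near $\epsilon^{-1/6}$.

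We have not closed the factor $\ell^2$ in Theorem~\ref{thm:main}, and we do not claim that Theorem~\ref{thm:general} is tight. Kernels with nonconstant variance also remain open, as do realized-regret bounds at the new rates with logarithmic dependence on the confidence level.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Besbes et~al.(2015)]{besbes2015} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5), 2015.
\bibitem[Bogachev(1998)]{bogachev1998} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem[Bogunovic et~al.(2016)]{bogunovic2016} I.~Bogunovic, J.~Scarlett, and V.~Cevher. Time-varying Gaussian process bandit optimization. \emph{AISTATS}, 2016.
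\bibitem[Ding et~al.(2015)]{ding2015} J.~Ding, R.~Eldan, and A.~Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Annals of Probability}, 43(6), 2015. arXiv:1311.5592.
\bibitem[Imamura et~al.(2020)]{imamura2020} H.~Imamura, N.~Charoenphakdee, F.~Futami, I.~Sato, J.~Honda, and M.~Sugiyama. Time-varying Gaussian process bandit optimization with non-constant evaluation time. arXiv:2003.04691, 2020.
\bibitem[Iwazaki(2025)]{iwazaki2025} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025.
\bibitem[Liu et~al.(2022)]{liu2022} Y.~Liu, X.~Kuang, and B.~Van Roy. Non-stationary bandit learning via predictive sampling. arXiv:2205.01970, 2022.
\bibitem[Mandl and Kekkonen(2026)]{mandl2026} M.~Mandl and H.~Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
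\bibitem[Mirsky(1960)]{mirsky1960} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11, 1960.
\bibitem[Scarlett(2018)]{scarlett2018} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Srinivas et~al.(2012)]{srinivas2012} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory}, 58(5), 2012.
\bibitem[Vakili et~al.(2021)]{vakili2021} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}

\section{Upper Bounds on the Expected Regret}
\label{app:upper}

This appendix establishes the variance floor, proves Proposition~\ref{prop:regret}, and combines it with Proposition~\ref{prop:excess}. Write $M=\E\max_\cS f_1\in[0,\infty)$. By symmetry of the prior, $\bar r\le2M$ for every policy.

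\subsection{The variance floor}

Let $\HH$ be the reproducing kernel Hilbert space of $k$, taken on $\mathbb R^d$ under Assumption~\ref{ass:smooth}. Put $\phi(x)=k(\cdot,x)$, so that $\|\phi(x)\|=1$. We represent $f_t(x)=\theta_t(\phi(x))$, where
\[
\theta_1=\vartheta_1,\qquad\theta_{t+1}=\rho\theta_t+\sqrt\epsilon\,\vartheta_{t+1},
\]
and the $\vartheta_t$ are independent isonormal Gaussian processes on $\HH$. Given $\cH_{t-1}$, the function $f_t$ is Gaussian with covariance $\langle\phi(x),P_t\phi(x')\rangle$. With $P_1=I$, $\mu_0=0$ and $u_t=P_t\phi(x_t)$, the Kalman recursion is
\begin{equation}
P_{t+1}=\rho^2\Big(P_t-\frac{u_t\otimes u_t}{\sigma^2+s_t^2}\Big)+\epsilon I,
\qquad
\mu_t=\rho\Big(\mu_{t-1}+\frac{\xi_tu_t}{\sqrt{\sigma^2+s_t^2}}\Big),
\label{eq:kalman}
\end{equation}
where $\xi_t$ is standard normal given $\cH_{t-1}$. The operator $P_t$ depends on the history only through $x_1,\dots,x_{t-1}$.

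\begin{lemma}[Variance floor]
\label{lem:floor}
For every query sequence, $vI\preceq P_t\preceq I$.
\end{lemma}

\begin{proof}
The update is $P\mapsto\rho^2(P^{-1}+\sigma^{-2}\phi(x_t)\otimes\phi(x_t))^{-1}+\epsilon I$, which preserves $P\preceq I$. If $P\succeq vI$, the operator in parentheses is at most $(v^{-1}+\sigma^{-2})I$. The image is then at least $vI$ by \eqref{eq:v}.
\end{proof}

\subsection{Regret above the floor}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Let $\tau=\lceil\epsilon^{-1/2}\rceil$. Divide a fixed cube containing $\cS$ into $\tau^d$ equal cells, and form $\cS^*$ by taking one point of $\cS$ from each cell that meets $\cS$. By Assumption~\ref{ass:basic}, $M^*=\E\max_{\cS^*}f_1$ satisfies $M-C\sqrt\epsilon\le M^*\le M$. Put $L=2\log(\tau^d/\sqrt\epsilon)$, so that $L\le(d+1)\ell\le\beta$.

Fix $t$, and let $K$ be the kernel matrix of $\cS^*$. By Lemma~\ref{lem:floor}, the posterior covariance on $\cS^*$ is $vK+Q$, where $Q\succeq0$ and $Q_{xx}=\sigma_{t-1}^2(x)-v$. Given $\cH_{t-1}$, draw $F\sim\mathcal N(\mu_{t-1}|_{\cS^*},Q)$. For every vector $a$, conditioning on $\cH_{t-1}$ gives
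\[
e^{-a^\top Ka/2}=\E e^{ia^\top f_t}=e^{-va^\top Ka/2}\,\E e^{ia^\top F}.
\]
Hence $F\sim\mathcal N(0,(1-v)K)$ unconditionally, and
\begin{equation}
\E\max F=\sqrt{1-v}\,M^*\ge M-C\sqrt\epsilon.
\label{eq:deconv}
\end{equation}

A standard normal $Z$ satisfies $\E(Z-\sqrt L)_+\le e^{-L/2}$. Since $Q_{xx}\le1$,
\[
\E[\max F\mid\cH_{t-1}]\le\max_{x\in\cS^*}\big(\mu_{t-1}(x)+\sqrt{LQ_{xx}}\big)+\sqrt\epsilon .
\]
By Cauchy--Schwarz, $\sqrt{LQ_{xx}}+\sqrt{(\beta-L)v}\le\sqrt\beta\,\sigma_{t-1}(x)$. The selection rule therefore gives
\[
\E[\max F\mid\cH_{t-1}]\le\mu_{t-1}(x_t)+\sqrt\beta\,s_t-\sqrt{(\beta-L)v}+\sqrt\epsilon .
\]
Now use \eqref{eq:deconv}, the identity $\E r_t=M-\E\mu_{t-1}(x_t)$, and $\sqrt\beta-\sqrt{\beta-L}\le L/\sqrt\beta$ to obtain
\[
\E r_t\le\sqrt\beta\,\E[s_t-\sqrt v]+L\sqrt{v/\beta}+C\sqrt\epsilon .
\]
Finally, $s_t-\sqrt v$ is at most both $(s_t^2-v)/\sqrt v$ and $\sqrt{s_t^2-v}$. Average over $t$, using Jensen's inequality for the second bound.
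\end{proof}

\subsection{Expected cumulative regret}

\begin{proof}[Proof of Theorems~\ref{thm:main}(i) and~\ref{thm:general}]
Put $A=\epsilon^{1/4}/\sqrt\beta$ and $B=\beta\sqrt\epsilon$. Insert Proposition~\ref{prop:excess} into the linear branch of Proposition~\ref{prop:regret}. Since $\sqrt\beta\,\epsilon^{-1/4}(\epsilon\Gamma)^{2/3}=A^{1/3}(\Gamma B)^{2/3}$,
\[
\bar r\le C\Big(\ell A+\sqrt\epsilon+A^{1/3}(\Gamma B)^{2/3}+\sqrt{\Gamma B\bar r}+\sqrt B\,\Xi\Big).
\]
We have $\Gamma\ge c$ and $\beta\ge1$, so Young's inequality yields
\begin{equation}
\bar r\le C\big(\ell A+\Gamma B+\sqrt B\,\Xi\big).
\label{eq:master}
\end{equation}
Case (b), together with $\bar r\le2M$, proves Theorem~\ref{thm:main}(i).

For Theorem~\ref{thm:general} with $q\le1/2$, we may assume $B\le1$. Use case (a) with $m=\lfloor1/B\rfloor$. Then $\Gamma=\tO(B^{-q})$ and $\Xi=\tO(B^{1/2-q})$, and \eqref{eq:master} gives the claim. For $q>1/2$, take $m=1$. Then $\Xi=\tO(\epsilon^{1/2-q})$, so $\cV=\tO(\epsilon^{1-q})$ because $\bar r\le2M$. The square-root branch of Proposition~\ref{prop:regret} completes the proof.
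\end{proof}

\section{Excess Information Gain}
\label{app:info}

This appendix proves Proposition~\ref{prop:excess}. For a finite sequence $(\psi_t)$ in a Hilbert space, let $\|(\psi_t)\|_*$ be the nuclear norm of the operator with columns $\psi_t$. It equals the trace of the square root of their Gram matrix. If the $\psi_t$ span at most $J$ dimensions, then $\|(\psi_t)\|_*^2\le J\sum_t\|\psi_t\|^2$. We apply the same notation to a centered Gaussian vector $Y$, viewed as a sequence in $L^2$, and define
\[
G_\varsigma(Y)=\log\det\big(I+\varsigma^{-2}\Cov Y\big),\qquad G=G_\sigma .
\]
By standard determinant inequalities, $G_\varsigma$ is subadditive under concatenation of vectors and under sums of independent vectors. For jointly Gaussian vectors that may be dependent, we use
\begin{equation}
G(Y+Y')\le G(Y)+\sigma^{-1}\|Y'\|_* .
\label{eq:mirsky}
\end{equation}
Indeed, $s\mapsto\log(1+s^2)$ is $1$-Lipschitz, and the $\ell^1$ distance between the ordered singular values of two matrices is at most the nuclear norm of their difference \citep{mirsky1960}.

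\subsection{Information within one block}

\begin{lemma}[One-block bounds]
\label{lem:block}
Fix $\psi_1,\dots,\psi_n\in\HH$, let $\lambda_j$ be the nonzero eigenvalues of $\sum_t\psi_t\otimes\psi_t$, and let $Y_t=\theta_t(\psi_t)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\varsigma>0$,
\[
G_\varsigma(Y)\le\sum_j\log(1+\lambda_j/\varsigma^2)+\varsigma^{-1}\sqrt{\epsilon n}\,\|(\psi_t)\|_* .
\]
In particular, $G_\varsigma(Y)\le2\varsigma^{-1}\|(\psi_t)\|_*$ if $\epsilon n\le1$.
\item If $\|\psi_t\|\le1$ and the $\psi_t$ span at most $J$ dimensions, then for every $e\in\HH$,
\[
G(Y)\le n\log(1+v/\sigma^2)+(J+1)\log(1+n/\sigma^2)+\sigma^{-1}\sqrt{\epsilon n}\,\|(\psi_t-e)\|_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Components of $Y$ along orthonormal eigenvectors are independent. It therefore suffices to treat $Y_t=c_t\theta_t(e)$ with $\|e\|=1$ and $\sum c_t^2=\lambda$, and by scaling we take $\varsigma=1$. Write $\theta_t(e)=\rho^{t-1}\theta_1(e)+\zeta_t$, a sum of independent processes. The first has rank one and contributes at most $\log(1+\lambda)$.

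Let $p_t$ be the prediction variance of $\zeta_t$ from unit-noise observations of $c_i\zeta_i$, $i<t$. Then $p_1=0$ and
\[
p_{t+1}\le p_t-\frac{c_t^2p_t^2}{1+c_t^2p_t}+\epsilon,
\qquad\text{so}\qquad
\sum_{t=1}^n\frac{c_t^2p_t^2}{1+c_t^2p_t}\le\epsilon n .
\]
By $\log(1+x)\le x/\sqrt{1+x}$ and Cauchy--Schwarz, the second process contributes $\sum_t\log(1+c_t^2p_t)\le\sqrt{\lambda\epsilon n}$. The last claim follows from $\log(1+s^2)\le s$.

(ii) Choose a unit vector $\bar e$ whose span contains $e$, and write $\psi_t=c_t\bar e+\psi_t^\perp$ with $\psi_t^\perp\perp\bar e$. This splits $Y$ into independent parts. Since $\psi_t^\perp$ is also the projection of $\psi_t-e$ onto $\bar e^\perp$, part (i) bounds the orthogonal part by
\[
J\log(1+n/\sigma^2)+\sigma^{-1}\sqrt{\epsilon n}\,\|(\psi_t-e)\|_* .
\]
Since $|c_t|\le1$, the other part contributes at most $G((\theta_t(\bar e))_t)$. In law, $\theta_t(\bar e)$ is the sum of the same autoregression started with variance $v$ and an independent rank-one process $\rho^{t-1}\sqrt{1-v}\,Z$, with $Z$ standard normal. By \eqref{eq:v}, all prediction variances of the former equal $v$, so it contributes $n\log(1+v/\sigma^2)$. The latter contributes at most $\log(1+n/\sigma^2)$.
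\end{proof}

\subsection{Properties of the kernel}

\begin{lemma}[Finite-dimensional approximation]
\label{lem:width}
For every $m\ge1$ there is a subspace $E_m\subseteq\HH$ with $\dim E_m\le C\gamma_m$ and $\dist(\phi(x),E_m)^2\le C\gamma_m/m$ for all $x\in\cS$.
\end{lemma}

\begin{proof}
In the static model, select $a_1,\dots,a_m$ by successively maximizing the posterior variance. Let $V=I+\sigma^{-2}\sum_i\phi(a_i)\otimes\phi(a_i)$, so that $\log\det V\le2\gamma_m$. The selected variances sum to at most $(1+\sigma^2)\log\det V$, and each dominates the final variance at every $x$. Hence $\langle\phi(x),V^{-1}\phi(x)\rangle\le C\gamma_m/m$. Let $E_m$ be the span of the eigenvectors of $V$ with eigenvalue above $2$. Its dimension is at most $2\gamma_m/\log2$, and the projection onto $E_m^\perp$ is at most $2V^{-1}$.
\end{proof}

Assumption~\ref{ass:smooth} has the following standard consequences. The kernel is $C^4$. By the Kolmogorov and Fernique theorems, $\|f_1\|_{C^{2,\kappa}(\cS)}$ has finite moments of all orders for some $\kappa>0$. Because $p$ is a density, $\nabla f_1(x)$ is a nondegenerate Gaussian vector and $k(x,y)<1$ for $x\ne y$. Hence
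\begin{equation}
c|x-y|\le\|\phi(x)-\phi(y)\|\le C|x-y|\qquad(x,y\in\cS).
\label{eq:bilip}
\end{equation}

\begin{lemma}[Summing bounds]
\label{lem:summing}
Under Assumption~\ref{ass:smooth}, there is a Hilbert seminorm $\|\cdot\|_W$ on $\HH$ such that, for all finite sequences $(h_t)$ in $\HH$,
\begin{equation}
\|h\|_{C^1(\cS)}\le C\|h\|_W,\qquad
\sum_t\|h_t\|_W^2\le C\Big\|\sum_th_t\otimes h_t\Big\|_{\mathrm{op}}.
\label{eq:summing}
\end{equation}
Moreover, for all finite sequences $(x_t)$ and $(a_t)$ in $\cS$,
\begin{equation}
\|(\phi(x_t)-\phi(a_t))\|_*\le C\Big(\sum_t|x_t-a_t|^2\Big)^{1/2}.
\label{eq:nuclear}
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth compactly supported $\chi$ equal to $1$ near $\cS$, and let $\|h\|_W$ be the norm of $\chi h$ in the Sobolev space $W^{\alpha,2}(\mathbb R^d)$. The first inequality is the Sobolev embedding, since $\alpha>1+d/2$. Elements of $\HH$ have the form $h(x)=\int e^{i\omega\cdot x}\hat h(\omega)p(\omega)\,d\omega$ with $\|h\|=\|\hat h\|_{L^2(p)}$. The squared Hilbert--Schmidt norm of $h\mapsto\chi h$ is therefore
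\[
\int\|\chi e^{i\omega\cdot}\|_{W^{\alpha,2}}^2\,p(\omega)\,d\omega\le C\int(1+|\omega|)^{2\alpha}p(\omega)\,d\omega<\infty,
\]
which gives the second inequality. By polar decomposition, the left side of \eqref{eq:nuclear} equals $\sum_t(h_t(x_t)-h_t(a_t))$ for some $(h_t)$ with $\sum h_t\otimes h_t\preceq I$. Apply Cauchy--Schwarz and \eqref{eq:summing}.
\end{proof}

\subsection{Geometry of the near-optimal points}

In this subsection $f\sim\mathcal{GP}(0,k)$ has a maximizer $x^\star$ and gap function $\Delta=f(x^\star)-f$. Let $\mathcal D=\{2^{-j}:0\le j\le\lceil\log_2(1/\epsilon)\rceil\}$, a set of at most $C\ell$ scales.

\begin{lemma}[Quadratic growth]
\label{lem:growth}
There is $\Lambda=\Lambda(f)\ge1$ with $\E\Lambda\le C\ell$ such that
\[
\|\phi(x)-\phi(x^\star)\|^2\le72\Lambda\,(\Delta(x)+\epsilon)\qquad\text{for all }x\in\cS .
\]
\end{lemma}

\begin{proof}
Let $g$ be an independent copy of $f$, and put $\Psi(\eta)=\E_g\max(f+\eta g)-\max f\ge0$. Then $\E\Psi(\eta)=(\sqrt{1+\eta^2}-1)M\le\eta^2M/2$. Hence $\Lambda=1+\sum_{\eta\in\mathcal D}\Psi(\eta)/\eta^2$ has mean at most $C\ell$.

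Fix $x$ and let $D=\|\phi(x)-\phi(x^\star)\|\le2$. Restricting the maximum to $\{x,x^\star\}$ gives $\Psi(\eta)\ge\eta D/\sqrt{2\pi}-\Delta(x)$. Thus $\eta D\le3\Delta(x)+3\Lambda\eta^2$ for $\eta\in\mathcal D$. If $D\ge6\Lambda\epsilon$, choose $\eta\in\mathcal D$ with $D/(12\Lambda)<\eta\le D/(6\Lambda)$, which gives $D^2\le72\Lambda\Delta(x)$. Otherwise $D^2\le2D\le12\Lambda\epsilon$.
\end{proof}

\begin{lemma}[A small adapted net]
\label{lem:net}
Under Assumption~\ref{ass:smooth}, there is a finite set $A=A(f)\subset\cS$ with $\E|A|\le C\ell$ and $\dist(x,A)^2\le\Delta(x)+\epsilon$ for all $x\in\cS$.
\end{lemma}

\begin{proof}
For $b\in\mathcal D$, fix a maximal $b$-separated set $\mathcal C_b\subset\cS$. Let $A_b$ consist of the $a\in\mathcal C_b$ within distance $b$ of some $y\in\cS$ with $\Delta(y)\le4b^2$. Put $A=\mathcal C_1\cup\bigcup_bA_b$. The distance bound follows by considering the largest $b\in\mathcal D$ with $b^2\le\Delta(x)+\epsilon$. It remains to show $\E|A_b|\le C$.

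Let $\hat L$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $\sup_\cS\|\nabla^2f\|_{\mathrm{op}}$, and let $\pi$ be the Euclidean projection onto $\cS$. On $\{\hat L=L\}$, the map $U(x)=\pi(x+\nabla f(x)/L)$ is $2$-Lipschitz. The projection inequality and Taylor's theorem give $f(U(y))\ge f(y)+\frac L2|U(y)-y|^2$. So $\Delta(y)\le4b^2$ implies $|U(y)-y|\le3b$, and
\begin{equation}
a\in A_b\quad\Longrightarrow\quad|\pi(a+\nabla f(a)/L)-a|\le6b .
\label{eq:fixed}
\end{equation}

Regress $f$ on $\nabla f(a)$. The residual is independent of $\nabla f(a)$, and the regression coefficients are bounded in $C^2(\cS)$ uniformly in $a$. Hence $\E[\hat L^{d+1}\mid\nabla f(a)=\xi]\le C(1+|\xi|)^{d+1}$. By Markov's inequality, the law of $\nabla f(a)$ restricted to $\{\hat L=L\}$ has density at most $CL^{-d-1}e^{-c|\xi|^2}$. The corresponding density of $a+\nabla f(a)/L$ at $z$ is at most $CL^{-1}e^{-c\dist(z,\cS)^2}$. For each $z$, at most $13^d$ points of $\mathcal C_b$ lie within $6b$ of $\pi(z)$. Summing the probabilities in \eqref{eq:fixed} over $a$ and $L$ gives
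\[
\E|A_b|\le C\sum_{L\in\{1,2,4,\dots\}}L^{-1}\int_{\mathbb R^d}e^{-c\dist(z,\cS)^2}dz\le C .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:excess}}

If $\epsilon\Gamma>1$, the claim follows from $\cV\le1$. Otherwise put $N=\lceil\Gamma^{1/3}\epsilon^{-2/3}\rceil\le\lceil1/\epsilon\rceil\le T$. It suffices to prove
\begin{equation}
\cV\le C\Big(\Gamma/N+\sqrt{\epsilon\Gamma(\bar r+\epsilon N)}+\sqrt\epsilon\,\Xi\Big).
\label{eq:goal}
\end{equation}
We use two partitions of $\{1,\dots,T\}$ into intervals. One has at most $2T/N$ \emph{short blocks} of length at most $N$. The other has at most $4\epsilon T$ \emph{long blocks} of length at most $1/\epsilon$.

\paragraph{Step 1 (localization).}
For a short block $B$ with last round $t'$, let $x_B^\star$, $\Delta_B$, $\Lambda_B$ and, in case (b), $A_B$ be the objects of the previous subsection for $f_{t'}$. Put $S_B=\sum_{t\in B}(\Delta_B(x_t)+\epsilon)$. Innovations after round $t$ are independent of $x_t$, so for $t\in B$,
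\[
\E\Delta_B(x_t)=M-\rho^{t'-t}(M-\E r_t)\le\E r_t+M\epsilon N .
\]
Summing, and then applying Cauchy--Schwarz, gives
\begin{equation}
\E\sum_BS_B\le CT(\bar r+\epsilon N),\qquad
\E\sum_B\sqrt{\epsilon N\Lambda_BS_B}\le CT\sqrt{\epsilon\ell(\bar r+\epsilon N)} .
\label{eq:SB}
\end{equation}

\paragraph{Step 2 (reduction to a determinant).}
Freeze the realized queries and the objects from Step~1. All Gaussian vectors below are formed with an independent copy of $(\theta_t)$, so the determinant bounds hold for every realization. For $Y_t=\theta_t(\phi(x_t))$, the chain rule gives $G(Y)=\sum_t\log(1+s_t^2/\sigma^2)$. Since $v\le s_t^2\le1$,
\begin{equation}
\sum_t(s_t^2-v)\le(1+\sigma^2)\big(G(Y)-G_0\big),\qquad G_0:=T\log(1+v/\sigma^2).
\label{eq:det}
\end{equation}

\paragraph{Step 3 (case (a)).}
Let $m_i=2^im$, and let $j$ be the largest index with $m_j\le1/\epsilon$. Put $F_i=E_{m_0}+\dots+E_{m_i}$, using Lemma~\ref{lem:width}. The orthogonal decomposition
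\[
\HH=F_0\oplus\bigoplus_{i<j}(F_{i+1}\ominus F_i)\oplus F_j^\perp
\]
splits $Y$ into independent components.

Let $\Pi$ be the projection onto $F_0$. On each short block, apply Lemma~\ref{lem:block}(ii) with $\psi_t=\Pi\phi(x_t)$ and $e=\Pi\phi(x_B^\star)$. Lemma~\ref{lem:growth} gives $\|(\psi_t-e)\|_*^2\le C\gamma_m\Lambda_BS_B$. So the $F_0$ component contributes at most
\[
G_0+C\sum_B\Big(\ell\gamma_m+\sqrt{\gamma_m\epsilon N\Lambda_BS_B}\Big).
\]

For $i<j$, the space $F_{i+1}\ominus F_i$ has dimension at most $C\gamma_{m_{i+1}}\le2C\gamma_{m_i}$. The projections of $\phi(x_t)$ onto it have squared norm at most $C\gamma_{m_i}/m_i$. By Lemma~\ref{lem:block}(i), it contributes at most $C\gamma_{m_i}/\sqrt{\epsilon m_i}$ per long block. For $F_j^\perp$, bounding the log-determinant by the trace gives $C\gamma_{m_j}/(\epsilon m_j)\le C\gamma_{m_j}/\sqrt{\epsilon m_j}$ per long block, since $\epsilon m_j>1/2$. These components contribute at most $CT\sqrt\epsilon\,\Xi$ in total. Taking expectations in \eqref{eq:det} and using \eqref{eq:SB} proves \eqref{eq:goal}.

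\paragraph{Step 4 (case (b)).}
For $t\in B$, let $a_t$ be a point of $A_B$ nearest to $x_t$. Write $Y=Y^\circ+Y'$ with $Y_t^\circ=\theta_t(\phi(a_t))$. Lemmas~\ref{lem:growth} and~\ref{lem:net} and \eqref{eq:bilip} give
\[
\sum_{t\in B}|x_t-a_t|^2\le S_B,\qquad\sum_{t\in B}|a_t-x_B^\star|^2\le C\Lambda_BS_B .
\]
Apply Lemma~\ref{lem:block}(ii) with $J=|A_B|$ and $e=\phi(x_B^\star)$, followed by \eqref{eq:nuclear}:
\[
G(Y^\circ)\le G_0+C\sum_B\Big(\ell|A_B|+\sqrt{\epsilon N\Lambda_BS_B}\Big).
\]

Next restrict $Y'$ to a long block $\mathcal I$, and put $D_{\mathcal I}^2=\sum_{t\in\mathcal I}|x_t-a_t|^2$. Let $\varsigma_1^2\ge\varsigma_2^2\ge\cdots$ be the positive eigenvalues of $\Cov Y'_{\mathcal I}$. Lemma~\ref{lem:block}(i) and \eqref{eq:nuclear} give
\[
i\log2\le G_{\varsigma_i}(Y'_{\mathcal I})\le CD_{\mathcal I}/\varsigma_i .
\]
Thus $\|Y'_{\mathcal I}\|_*=\sum_i\varsigma_i\le C\ell D_{\mathcal I}$. The triangle inequality and Cauchy--Schwarz over the long blocks yield
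\[
\|Y'\|_*\le C\ell\Big(\epsilon T\sum_BS_B\Big)^{1/2}.
\]
Combine the two estimates by \eqref{eq:mirsky} and take expectations in \eqref{eq:det}. With \eqref{eq:SB} and $\E|A_B|\le C\ell$, this proves \eqref{eq:goal} for $\Gamma=\ell^2$ and $\Xi=0$. \qed

\section{Lower Bound on the Expected Regret}
\label{app:lower}

This appendix proves Theorem~\ref{thm:main}(ii). We may assume $\epsilon\le\epsilon_0\le1/2$ and $\bar r\le r_0$, for small constants $\epsilon_0,r_0$ fixed below. Indeed, if $\bar r>r_0$, the claim holds with $c=r_0/2$. No constant will depend on $\beta$.

\paragraph{Step 1 (size of the Kalman gains).}
By \eqref{eq:kalman}, $\rho^2u_t\otimes u_t/(1+\sigma^2)\preceq P_t-P_{t+1}+\epsilon I$. Sum over $t$, and use $\epsilon T\ge1$ and \eqref{eq:summing}. Since $s_t^2=u_t(x_t)$, we obtain for every realization
\begin{equation}
\frac1T\sum_{t=1}^T\|u_t\|_W^2\le C\epsilon,\qquad\frac1T\sum_{t=1}^Ts_t^4\le C\epsilon .
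\label{eq:gain}
\end{equation}
By Cauchy--Schwarz, $u_t(x)/s_t\le\sigma_{t-1}(x)$, with equality at $x_t$. Hence, under \eqref{eq:ucb},
\begin{equation}
x_t\text{ maximizes }\mu_{t-1}+\sqrt\beta\,u_t/s_t .
\label{eq:optimistic}
\end{equation}
This is the optimistic-parameter form of UCB familiar from linear bandits \citep{abbasi2011}.

\paragraph{Step 2 (small regret forces an accurate posterior).}
We claim that
\begin{equation}
\frac1T\sum_{t=1}^T\E\|f_t-\mu_{t-1}\|_{C^2(\cS)}
\label{eq:accurate}
\end{equation}
can be made smaller than any prescribed constant by decreasing $\epsilon_0$ and $r_0$.

Let $x$ maximize $\sigma_{t-1}$, and fix $\eta>0$. Consider the event that $\sigma_{t-1}(x)\ge s_t+\eta$ and $\|\mu_{t-1}\|_\infty\le1/\eta$. On it, $f_t(x)-f_t(x_t)$ is conditionally Gaussian with mean at least $-2/\eta$ and standard deviation at least $\eta$. Its positive part is at most $r_t$, so $\E[r_t\mid\cH_{t-1}]\ge c_\eta>0$ there. Jensen's inequality gives $\E\|\mu_{t-1}\|_\infty\le C$. Therefore
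\[
\E\max_\cS\sigma_{t-1}\le\E s_t+C\eta+\E r_t/c_\eta .
\]
By \eqref{eq:gain}, the time average of the right side is at most $C\epsilon_0^{1/4}+C\eta+r_0/c_\eta$. So the time average of $\E\|f_t-\mu_{t-1}\|_{L^1(\cS)}$ can be made arbitrarily small. Jensen's inequality also gives $\E\|f_t-\mu_{t-1}\|_{C^{2,\kappa}}\le C$. Since $C^{2,\kappa}(\cS)$ embeds compactly in $C^2(\cS)$, for every $\eta'>0$ we have $\|h\|_{C^2}\le\eta'\|h\|_{C^{2,\kappa}}+C_{\eta'}\|h\|_{L^1}$. The claim follows.

\paragraph{Step 3 (a window with one nondegenerate peak).}
Fix an interior point $x_0$ of $\cS$. The function $k(\cdot,x_0)$ has its unique maximum at $x_0$, with negative definite Hessian. Let $\mathcal U$ be the closed $C^2(\cS)$ ball of radius $3\eta_0$ around it. For small constants $\eta_0,b_0>0$, every $h\in\mathcal U$ has a unique maximizer $\hat x$, at distance more than $b_0$ from the boundary, and
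\begin{equation}
c|x-\hat x|^2\le h(\hat x)-h(x)\le C|x-\hat x|^2\qquad(x\in\cS).
\label{eq:quad}
\end{equation}
If $y$ maximizes $h+g$, then $h(\hat x)-h(y)\le g(y)-g(\hat x)$, so
\begin{equation}
|y-\hat x|\le C\|g\|_{C^1(\cS)} .
\label{eq:stable}
\end{equation}
A centered Gaussian measure on a separable Banach space gives positive mass to every ball around an element of its Cameron--Martin space \citep[Section~3.6]{bogachev1998}. Hence $p_0=\mathbb P\{\|f_1-k(\cdot,x_0)\|_{C^2}\le\eta_0\}>0$.

Define
\[
\delta^2=\sqrt\epsilon+\min\{\beta\sqrt\epsilon,\bar r\},\qquad n=\lceil\epsilon^{-1/2}\rceil,\qquad N=n\lceil1/\delta\rceil .
\]
For small $\epsilon_0,r_0$ we have $\epsilon^{1/4}\le\delta\le1$ and
\begin{equation}
\sqrt\epsilon/\delta\le\epsilon N\le4\sqrt\epsilon/\delta\le4\epsilon^{1/4}\le1/2,
\label{eq:N}
\end{equation}
so $N\le T/2$. Draw $t_0$ uniformly from $\{1,\dots,T-N\}$, independently of everything else, and include it in $\cH_0$. Put $t_1=t_0+N$. For nonnegative variables $Z_t$ independent of $t_0$,
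\begin{equation}
\E Z_{t_0+i}\le\frac2T\sum_{t=1}^T\E Z_t\qquad(0\le i\le N).
\label{eq:average}
\end{equation}

For $t_0\le t\le t_1$, let $m_t=\rho^{t_1-t}\mu_{t-1}=\E[f_{t_1}\mid\cH_{t-1}]$. Given $t_0$, the sequence $m_{t_0},\dots,m_{t_1},f_{t_1}$ is a martingale in $C^2(\cS)$, and
\[
\E\|f_{t_1}-m_{t_0}\|_{C^2}\le\E\|f_{t_0}-\mu_{t_0-1}\|_{C^2}+C\sqrt{\epsilon N}.
\]
By Step~2, \eqref{eq:N} and \eqref{eq:average}, we can fix $\epsilon_0,r_0$ so that this is at most $\eta_0p_0/4$. Doob's inequality shows that, with probability at least $1-p_0/4$, the whole sequence stays within $\eta_0$ of $m_{t_0}$. If also $\|f_{t_1}-k(\cdot,x_0)\|_{C^2}\le\eta_0$, then every $m_t$ lies in $\mathcal U$. Thus
\[
\mathcal G=\{m_t\in\mathcal U\text{ for all }t_0\le t\le t_1\}
\]
has probability at least $3p_0/4$. On $\mathcal G$, let $\hat x_t$ be the maximizer of $m_t$.

\paragraph{Step 4 (the queries stay near a slow path).}
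Below, $t$ and $t'$ are rounds in the window at fixed offsets from $t_0$. By \eqref{eq:kalman}, the increments of $m_t$ are orthogonal in mean square for $\|\cdot\|_W$, and $\E\|m_{t+1}-m_t\|_W^2\le\sigma^{-2}\E\|u_t\|_W^2$. So \eqref{eq:gain}, \eqref{eq:stable} and \eqref{eq:average} give
\begin{equation}
\E\big[|\hat x_t-\hat x_{t'}|^2\mathbf 1_{\mathcal G}\big]\le C\epsilon n\le C\sqrt\epsilon\qquad(|t-t'|\le n).
\label{eq:move}
\end{equation}

We have two bounds on $|x_t-\hat x_t|^2$ on $\mathcal G$. By \eqref{eq:optimistic}, \eqref{eq:stable} and $s_t^2\ge v$, it is at most $C\beta\|u_t\|_W^2/v$. By \eqref{eq:quad}, it is at most $C(\max\mu_{t-1}-\mu_{t-1}(x_t))\le C\,\E[r_t\mid\cH_{t-1}]$. Therefore
\begin{equation}
\E\big[|x_t-\hat x_t|^2\mathbf 1_{\mathcal G}\big]\le C\min\{\beta\sqrt\epsilon,\bar r\}.
\label{eq:spread}
\end{equation}

Let $w_t$ interpolate $\hat x_t$ linearly between the rounds $t_0,t_0+n,\dots,t_1$, and put
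\[
D=\sum_{t=t_0}^{t_1-1}\Big(|x_t-w_t|^2+\frac{|w_{t+1}-w_t|^2}\epsilon\Big).
\]
Since $\epsilon n^2\ge1$, \eqref{eq:move} and \eqref{eq:spread} give $\E[D\mathbf 1_{\mathcal G}]\le CN\delta^2\le C\delta/\sqrt\epsilon$. Also $\E s_{t_1}^4\le C\epsilon$. By Markov's inequality, there is an $\cH_{t_1-1}$-measurable event $\mathcal G'\subseteq\mathcal G$ of probability at least $p_0/2$ on which
\begin{equation}
D\le C\delta/\sqrt\epsilon,\qquad s_{t_1}\le C\epsilon^{1/4}.
\label{eq:good}
\end{equation}

\paragraph{Step 5 (the gradient remains uncertain).}
This step is a Gaussian form of the Bayesian Cram\'er--Rao bound. Fix a history in $\mathcal G'$. Posterior covariances depend only on the queries, so we may compute them in a fresh copy of the model with $(x_t)$ and $(w_t)$ held fixed.

Let $\phi'(x)=\partial\phi(x)/\partial x^{(1)}\in\HH$. Under Assumption~\ref{ass:smooth}, $\phi'$ is Lipschitz, $\|\phi'(x)\|$ is a positive constant, and $\langle\phi'(x),\phi(x)\rangle=0$. Put $h_t=0$ for $t<t_0$ and $h_t=\frac{t-t_0}N\phi'(w_t)$ for $t_0\le t\le t_1$. Then
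\[
|h_t(x_t)|\le C|x_t-w_t|,\qquad\|h_{t+1}-\rho h_t\|\le C\big(N^{-1}+\epsilon+|w_{t+1}-w_t|\big).
\]
Consider the Gaussian variable
\[
Z=\sum_{t=t_0}^{t_1-1}\Big(\frac{\vartheta_{t+1}(h_{t+1}-\rho h_t)}{\sqrt\epsilon}-\frac{h_t(x_t)z_t}{\sigma^2}\Big).
\]
Induction on $t$ gives $\Cov(Z,f_t(x))=h_t(x)$ for $t\le t_1$. Hence $\Cov(Z,y_t)=0$ for $t<t_1$, and $Z$ is independent of these observations. By \eqref{eq:N} and \eqref{eq:good},
\[
\Var Z\le C\Big(\frac1{\epsilon N}+\epsilon N+D\Big)\le\frac{C\delta}{\sqrt\epsilon}.
\]
Write $w=w_{t_1}$, which maximizes $m_{t_1}=\mu_{t_1-1}$, and let $e_1$ be the first coordinate vector. For $0<b\le b_0$, put $X_b=f_{t_1}(w+be_1)-f_{t_1}(w)$. Then $\Cov(Z,X_b)=b\|\phi'(w)\|^2+\mathcal O(b^2)\ge cb$, after decreasing $b_0$ if necessary. Conditioning on the observations changes neither this covariance nor $\Var Z$. Cauchy--Schwarz therefore gives
\begin{equation}
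\Var(X_b\mid\cH_{t_1-1})\ge c\,b^2\sqrt\epsilon/\delta\qquad\text{on }\mathcal G'.
\label{eq:variance}
\end{equation}

\paragraph{Step 6 (the cost of small $\beta$).}
We have $\max f_{t_1}\ge f_{t_1}(w)+(X_b)_+$ and $\mu_{t_1-1}(w)\ge\mu_{t_1-1}(x_{t_1})$. By \eqref{eq:quad}, the conditional mean of $X_b$ is at least $-Cb^2$. So on $\mathcal G'$,
\[
\E[r_{t_1}\mid\cH_{t_1-1}]\ge\E[(X_b)_+\mid\cH_{t_1-1}]\ge cb\,(\sqrt\epsilon/\delta)^{1/2}-Cb^2 .
\]
Take $b$ to be a small constant multiple of $(\sqrt\epsilon/\delta)^{1/2}\le1$. Since $\mathbb P(\mathcal G')\ge p_0/2$, \eqref{eq:average} yields
\begin{equation}
\bar r\ge c\sqrt\epsilon/\delta .
\label{eq:lower}
\end{equation}
As $\delta^2\le(1+\beta)\sqrt\epsilon$, this gives $\bar r\ge c\,\epsilon^{1/4}/\sqrt{1+\beta}$. As $\delta\le1$, it also gives $\bar r\ge c\sqrt\epsilon$, and hence
\begin{equation}
\delta^2\le\sqrt\epsilon+\bar r\le C\bar r .
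\label{eq:delta}
\end{equation}

\paragraph{Step 7 (the cost of large $\beta$).}
Let $\beta>0$ and take $b^2=b_0^2\min\{1,\sqrt\beta\,\epsilon^{1/4}\}$. For $x\in\{w,w+be_1\}$, the rule \eqref{eq:ucb} together with \eqref{eq:quad} and \eqref{eq:good} gives, on $\mathcal G'$,
\[
\sigma_{t_1-1}(x)\le s_{t_1}+\frac{\mu_{t_1-1}(w)-\mu_{t_1-1}(x)}{\sqrt\beta}\le C\epsilon^{1/4}+\frac{Cb^2}{\sqrt\beta}\le C\epsilon^{1/4}.
\]
Thus $\Var(X_b\mid\cH_{t_1-1})\le C\sqrt\epsilon$. Since $\mathcal G'$ has positive probability, \eqref{eq:variance} forces $\delta\ge cb^2$. By \eqref{eq:delta}, $\bar r\ge c\min\{1,\beta\sqrt\epsilon\}$, which is also true for $\beta=0$. Averaging this with the bound of Step~6 proves Theorem~\ref{thm:main}(ii). \qed

\paragraph{Remark.}
In Steps~1--6, the selection rule enters only through the term $\beta\sqrt\epsilon$ in \eqref{eq:spread}. For an arbitrary policy, the same steps apply with $\delta^2=\sqrt\epsilon+\bar r$. Then \eqref{eq:lower} and \eqref{eq:delta} give $\bar r^{3/2}\ge c\sqrt\epsilon$, which is the bound $\bar r\ge c\,\epsilon^{1/3}$ used after Corollary~\ref{cor:beta}.

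\end{document}
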